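# Quantum State Classification via Quantum Fourier: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Heidari and Szpankowski showed that a class of quantum measurements whose Pauli spectrum is $\epsilon$-concentrated on a known set can be learned with error $2\mathsf{opt}+2\epsilon$, plus a sampling term determined by the coverings of that set by commuting subsets. We give a short proof of this theorem. Each sample is turned into an unbiased vector estimate of fixed length, so one concentration inequality controls all Fourier coefficients at once. The loss is then bounded by the Cauchy–Schwarz inequality, with the factor $2$ coming from a reflection. Beyond linear algebra, the only result we import is McDiarmid's inequality. The argument also removes a logarithm from the sampling term, replaces $2\mathsf{opt}$ by $\mathsf{opt}$ if the learner optimizes over the class, and gives the companion theorem on juntas as a special case.

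## 1. Introduction

In quantum state classification, a learner receives $n$ states of $d$ qubits with classical labels. It must choose a measurement that predicts the label of a fresh state. Its error is compared with $\mathsf{opt}_{\mathcal C}$, the best error in a given class $\mathcal C$ of measurements [HPS21].

Heidari and Szpankowski [HS21a] considered classes whose Fourier (Pauli) coefficients lie mostly in a known set $\mathcal A$. Their learner estimates the coefficients of the labeling on $\mathcal A$ and predicts with the sign of the resulting operator. Only commuting Pauli operators can be measured sharply on the same sample, so their bound involves coverings of $\mathcal A$ by commuting sets $\mathcal B_1,\dots,\mathcal B_m$.

Their main result [HS21a, Theorem 3.5] assumes that the average state is maximally mixed. It states that an $\epsilon$-concentrated class can be learned, with probability $1-\delta$, to error

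$$
2\,\mathsf{opt}_{\mathcal C}+2\epsilon+\mathcal O(R),
\qquad
R:=\min_{\text{coverings}}\sum_{j=1}^m\sqrt{\frac{|\mathcal B_j|}{n}\ln\frac{|\mathcal B_j|}{\delta}} .
\tag{1}
$$

As usual, the $\mathcal O(\cdot)$ is read with $\delta$ bounded away from $1$. Appendix A shows that this reading is necessary.

The original proof estimates the coefficients batch by batch and optimizes the batch sizes. It then follows the estimation error through a series of $1$-norm and squared $2$-norm inequalities. This suggests a question:

- *Can (1) be proved from one vector estimate and the linearity of the loss?*

We show that it can.

### 1.1 Overview of the Main Results

Put

$$
K:=\min_{\text{coverings}}\sum_{j=1}^m\sqrt{|\mathcal B_j|},
\qquad
\beta:=\frac{K}{\sqrt n}\Big(1+\sqrt{2\ln(1/\delta)}\Big).
\tag{2}
$$

For $\delta\le 1/2$ we have $\beta\le 3R$, so either half of the following result implies (1).

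**Theorem 3.3 (Abbreviated)** *For every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, the sign predictor has error at most $2\mathsf{opt}_{\mathcal C}+\epsilon+2\beta$. The member of the class that correlates best with the estimate has error at most $\mathsf{opt}_{\mathcal C}+\epsilon+\beta$.*

The proof consists of Lemma 3.1, Lemma 3.2 and Section 4.1. Two changes make it short.

**One vector in place of many coefficients:** For each sample we choose $\mathcal B_j$ at random, with probability proportional to $\sqrt{|\mathcal B_j|}$. The reweighted outcome is an unbiased estimate of the whole coefficient vector, and its length is exactly $K$. We average these vectors. There are no batch sizes to optimize or round, and there is no union bound. This replaces Lemmas 3.8, 3.9, 3.11, 3.12 and Proposition 3.10 of [HS21a].

**Inner products in place of norms:** Both predictors maximize the inner product with the estimate, and the loss is an affine function of the inner product with the true vector. The estimation error therefore enters linearly. This replaces Theorem 3.6, Lemma 4.1 and the operator norm inequalities in Appendix A of [HS21a].

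### 1.2 Related Works

The low-degree algorithm is due to Linial, Mansour and Nisan [LMN93]. Its agnostic error was bounded with leading term $8\mathsf{opt}$ in [KKMS05] and $2\mathsf{opt}$ in [HS21b]. The latter proof uses the same norm expansions as [HS21a], which contains the only earlier proof of (1) that we know.

We take from [HS21a] the loss identity, the coverings, the sign predictor and the idea of allocating samples by square roots. For projective predictors, our reflection inequality (9) is what inequality (10) of that paper becomes when its squares are expanded. The saving comes from deriving it directly and keeping it in linear form.

The statistical tools are known. Randomly chosen commuting groups with inverse-probability weights appear in energy estimation [HBRM20, JBEZ26]. Related schemes are classical shadows [HKP20] and sampling from fractional colorings [KGKB24, CGY24]. Combining a second moment with bounded differences is the textbook treatment of a vector mean [BLM13, Chapter 6]. The optimality of the sign operator is Helstrom's argument [Hel76].

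Our second predictor is a form of empirical risk minimization. Versions for measurement classes appear in [HPS21, MP24, HS24]. The closest is [HS24], which minimizes a loss estimated from randomized measurements and takes a union bound over the extreme points of the class. For juntas, [HS23] obtains a better dependence on $d$ than the covering bound reproved here.

If joint measurements on all samples are allowed, $|\mathcal A|$ bounded observables can be estimated with total mean-square error $\mathcal O(|\mathcal A|/n)$, whether or not they commute [GPS+26, Section 2.4.2]. That estimator is obtained nonconstructively from the pretty good measurement and a minimax theorem. Ours, like that of [HS21a], is explicit and measures one sample at a time.

## 2. Preliminaries

**Notations:** Vectors are real and indexed by $\mathbf s\in\{0,1,2,3\}^d$. We use the Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The vector $v_{\mathcal A}$ agrees with $v$ on $\mathcal A$ and is zero elsewhere. For a Hermitian operator $H$, the operator $\operatorname{sign}[H]$ is obtained by replacing nonnegative eigenvalues with $1$ and negative eigenvalues with $-1$.

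We use one standard inequality.

**Fact 2.1 (McDiarmid [McD89]; see [BLM13, Theorem 6.2])** *Let $\Phi$ be a real function of independent random variables $Z_1,\dots,Z_n$. Suppose that changing $Z_i$ alone changes $\Phi$ by at most $c_i$. Then, for $t>0$,*

$$
\mathbb P\{\Phi>\mathbb E\Phi+t\}\le\exp\Big(-2t^2\Big/\sum_i c_i^2\Big).
$$

### 2.1 Quantum Learning Model

A sample is a pair $(\rho_y,y)$, where $y\in\{0,1\}$ has probability $p_y$ and $\rho_y$ is a state of $d$ qubits. The learner receives $n$ independent samples and knows neither $p_y$ nor $\rho_y$. The *$X$-system is maximally mixed* if $p_0\rho_0+p_1\rho_1=2^{-d}I$.

A *predictor* is a two-outcome measurement $\{M_0,M_1\}$. We identify it with $G=M_1-M_0$, so that $M_1=(I+G)/2$ and $M_0=(I-G)/2$. Predictors are thus exactly the Hermitian operators with $-I\le G\le I$. The loss of a predictor is its probability of mislabeling a fresh sample:

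$$
L(G)=p_0\operatorname{tr}\{M_1\rho_0\}+p_1\operatorname{tr}\{M_0\rho_1\}.
$$

For a nonempty class $\mathcal C$ of predictors, let $\mathsf{opt}_{\mathcal C}=\inf_{G\in\mathcal C}L(G)$.

### 2.2 The Quantum Fourier Expansion

Let $\sigma^0=I$, let $\sigma^1,\sigma^2,\sigma^3$ be the Pauli matrices, and put $\sigma^{\mathbf s}=\sigma^{s_1}\otimes\cdots\otimes\sigma^{s_d}$. These operators have eigenvalues in $\{-1,1\}$. They form an orthonormal basis of the Hermitian operators under the inner product $2^{-d}\operatorname{tr}\{GH\}$ (see [MO10]).

We denote the coefficient vector of an operator by the corresponding lower-case letter:

$$
G=\sum_{\mathbf s}g_{\mathbf s}\sigma^{\mathbf s},
\qquad
g_{\mathbf s}=2^{-d}\operatorname{tr}\{G\sigma^{\mathbf s}\},
\qquad
\langle g,h\rangle=2^{-d}\operatorname{tr}\{GH\}.
$$

In particular, $\|g\|^2$ is the average squared eigenvalue of $G$, so

$$
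-I\le G\le I\quad\Longrightarrow\quad\|g\|\le1 .
\tag{3}
$$

**Definition 2.2 ([HS21a, Definitions 2.2 and 3.4])** *A class $\mathcal C$ is $\epsilon$-concentrated around $\mathcal A\subseteq\{0,1,2,3\}^d$ if $\|g-g_{\mathcal A}\|\le\epsilon$ for all $G\in\mathcal C$. A (compatibility) covering of $\mathcal A$ is a family $\mathcal B_1,\dots,\mathcal B_m$ with union $\mathcal A$ such that, for each $j$, the operators $\sigma^{\mathbf s}$ with $\mathbf s\in\mathcal B_j$ commute.*

Deleting repeated elements and empty sets does not increase $\sum_j\sqrt{|\mathcal B_j|}$. Hence the minimum $K$ in (2) is attained by a partition.

## 3. Main Results

We first write the loss as an inner product. We then give the algorithm and its guarantee, and finally specialize to juntas.

### 3.1 The Loss in the Fourier Domain

Let $F=2^d(p_1\rho_1-p_0\rho_0)$. Its Fourier coefficients are

$$
f_{\mathbf s}=p_1\operatorname{tr}\{\sigma^{\mathbf s}\rho_1\}-p_0\operatorname{tr}\{\sigma^{\mathbf s}\rho_0\}.
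$$

**Lemma 3.1** *Every predictor satisfies $L(G)=\frac12-\frac12\langle f,g\rangle$. If the $X$-system is maximally mixed, then $\|f\|\le1$.*

**Proof** Substituting $M_1=(I+G)/2$ and $M_0=(I-G)/2$ gives $L(G)=\frac12-\frac12\operatorname{tr}\{G(p_1\rho_1-p_0\rho_0)\}$, which is the first claim. In the maximally mixed case, $I+F=2^{d+1}p_1\rho_1\ge0$ and $I-F=2^{d+1}p_0\rho_0\ge0$, so (3) applies to $F$. ∎

### 3.2 The Learning Algorithm

Fix a partition $\mathcal B_1,\dots,\mathcal B_m$ attaining $K$, and set $q_j=\sqrt{|\mathcal B_j|}/K$. For each $j$, fix a common orthonormal eigenbasis of the commuting operators $\sigma^{\mathbf s}$, $\mathbf s\in\mathcal B_j$. (If $\mathcal A$ is empty, take $K=0$ and $\hat f=0$.)

> **Algorithm 1: Randomized Fourier estimation**
>
> 1. For each sample $(\rho_y,y)$:
>    - Draw $j$ with probability $q_j$, independently of everything else.
>    - Measure the state in the $j$th basis. For $\mathbf s\in\mathcal B_j$, let $\lambda_{\mathbf s}\in\{-1,1\}$ be the eigenvalue of $\sigma^{\mathbf s}$ on the observed basis vector.
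>    - Record the vector $Z$ with $Z_{\mathbf s}=(2y-1)\lambda_{\mathbf s}/q_j$ for $\mathbf s\in\mathcal B_j$, and $Z_{\mathbf s}=0$ otherwise.
> 2. Return the average $\hat f$ of the $n$ recorded vectors, and $\hat F=\sum_{\mathbf s}\hat f_{\mathbf s}\sigma^{\mathbf s}$.

**Lemma 3.2** *For every $n\ge1$ and $\delta\in(0,1)$, we have $\|\hat f-f_{\mathcal A}\|\le\beta$ with probability at least $1-\delta$.*

**Proof** Given $y$ and $j$, Born's rule says that $\lambda_{\mathbf s}$ has mean $\operatorname{tr}\{\sigma^{\mathbf s}\rho_y\}$ for $\mathbf s\in\mathcal B_j$. The factor $1/q_j$ cancels the probability of choosing $j$. Therefore

$$
\mathbb E Z=f_{\mathcal A},
\qquad\text{and always}\qquad
\|Z\|=\sqrt{|\mathcal B_j|}\big/q_j=K .
$$

Let $\Phi=\|\hat f-f_{\mathcal A}\|$. The recorded vectors are i.i.d., so

$$
(\mathbb E\Phi)^2\le\mathbb E\Phi^2=\frac{K^2-\|f_{\mathcal A}\|^2}{n}\le\frac{K^2}{n}.
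$$

Changing one vector changes $\Phi$ by at most $2K/n$. Now apply Fact 2.1 with $t=K\sqrt{2\ln(1/\delta)/n}$. ∎

The learner chooses a predictor that maximizes $\langle\hat f,g\rangle$, either among all predictors or within $\mathcal C$. Among all predictors, $\operatorname{sign}[\hat F]$ is a maximizer. Indeed, if $\hat F=\sum_v\mu_v|v\rangle\langle v|$ is a spectral decomposition, then

$$
\operatorname{tr}\{\hat FG\}=\sum_v\mu_v\langle v|G|v\rangle\le\sum_v|\mu_v|=\operatorname{tr}\{\hat F\operatorname{sign}[\hat F]\}.
\tag{4}
$$

To ensure that a maximizer within $\mathcal C$ exists, we replace $\mathcal C$ by its closure. This changes neither $\mathsf{opt}_{\mathcal C}$ nor the concentration property. The following theorem is proved in Section 4.1.

**Theorem 3.3** *Let $\mathcal C$ be $\epsilon$-concentrated around $\mathcal A$, and let the $X$-system be maximally mixed. For every $n\ge1$ and $\delta\in(0,1)$, both of the following hold with probability at least $1-\delta$.*

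*(a) The predictor $H=\operatorname{sign}[\hat F]$ satisfies $L(H)\le2\,\mathsf{opt}_{\mathcal C}+\epsilon+2\beta$.*

*(b) Any $H\in\mathcal C$ maximizing $\langle\hat f,h\rangle$ over $\mathcal C$ satisfies $L(H)\le\mathsf{opt}_{\mathcal C}+\epsilon+\beta$.*

To recover (1), note that $K\sqrt{\ln(1/\delta)/n}\le R$, because $\ln(1/\delta)\le\ln(|\mathcal B_j|/\delta)$ for every nonempty $\mathcal B_j$. Thus, for $\delta\le\delta_0<1$,

$$
\beta\le\Big(\sqrt2+\frac1{\sqrt{\ln(1/\delta_0)}}\Big)R .
\tag{5}
$$

For $\delta_0=1/2$ the constant is less than $3$, and part (a) gives error at most $2\mathsf{opt}_{\mathcal C}+\epsilon+6R$.

Like the original algorithm, the learner in (a) needs to know only $\mathcal A$. The learner in (b) must optimize a linear function over $\mathcal C$, and we make no general claim about the cost of doing so.

### 3.3 Learning Junta Measurements

Let $\mathcal C_k$ be the class of predictors that act nontrivially on at most $k$ qubits, where $k\le d$. Write $\operatorname{supp}(\mathbf s)=\{\ell:s_\ell\ne0\}$, and run Algorithm 1 with $\mathcal A=\{\mathbf s:|\operatorname{supp}(\mathbf s)|\le k\}$. For each set $\mathcal J$ of $k$ qubits, put

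$$
\hat F^{\mathcal J}=\sum_{\operatorname{supp}(\mathbf s)\subseteq\mathcal J}\hat f_{\mathbf s}\sigma^{\mathbf s}.
$$

**Corollary 3.4** *Let $\hat{\mathcal J}$ maximize $\operatorname{tr}|\hat F^{\mathcal J}|$. With probability at least $1-\delta$, the $k$-junta $\operatorname{sign}[\hat F^{\hat{\mathcal J}}]$ has loss at most $\mathsf{opt}_{\mathcal C_k}+\beta$. The $X$-system need not be maximally mixed.*

The proof is in Section 4.2. The selection rule is that of [HS21a, Theorem 3.16], where the bound is $\mathsf{opt}_{\mathcal C_k}+5R$ for a maximally mixed $X$-system. For $\delta\le1/2$, ours is at most $\mathsf{opt}_{\mathcal C_k}+3R$.

## 4. Proofs of the Main Theorems

### 4.1 Proof of Theorem 3.3

Assume the event of Lemma 3.2. The Cauchy–Schwarz inequality, (3) and $\|f\|\le1$ give

$$
|\langle\hat f-f_{\mathcal A},g\rangle|\le\beta
\qquad\text{for every predictor }G,
\tag{6}
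$$

$$
|\langle f-f_{\mathcal A},g\rangle|=|\langle f,g-g_{\mathcal A}\rangle|\le\epsilon
\qquad\text{for every }G\in\mathcal C .
\tag{7}
$$

Fix $G\in\mathcal C$. In both parts $\langle\hat f,h\rangle\ge\langle\hat f,g\rangle$, by (4) in part (a) and by definition in part (b). Hence

$$
\langle f_{\mathcal A},h\rangle
\ge\langle\hat f,h\rangle-\beta
\ge\langle\hat f,g\rangle-\beta
\ge\langle f,g\rangle-\epsilon-2\beta .
\tag{8}
$$

**Part (a):** The vector $2f_{\mathcal A}-f$ is $f$ with its signs reversed outside $\mathcal A$, so its norm is at most $1$. Therefore $\langle2f_{\mathcal A}-f,h\rangle\le1$. By Lemma 3.1, this is the inequality

$$
L(H)\le1-\langle f_{\mathcal A},h\rangle .
\tag{9}
$$

Combining it with (8) gives

$$
L(H)\le1-\langle f,g\rangle+\epsilon+2\beta=2L(G)+\epsilon+2\beta .
$$

**Part (b):** Now $H\in\mathcal C$, so (7) also applies to $H$. Then (8) gives $\langle f,h\rangle\ge\langle f,g\rangle-2\epsilon-2\beta$. By Lemma 3.1, $L(H)\le L(G)+\epsilon+\beta$.

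Taking the infimum over $G\in\mathcal C$ proves both parts. ∎

### 4.2 Proof of Corollary 3.4

If $G$ acts only on $\mathcal J$, then $\langle\hat f,g\rangle=2^{-d}\operatorname{tr}\{\hat F^{\mathcal J}G\}$. By (4) applied to $\hat F^{\mathcal J}$, this is at most $2^{-d}\operatorname{tr}|\hat F^{\mathcal J}|$. Equality holds for $\operatorname{sign}[\hat F^{\mathcal J}]$, which also acts only on $\mathcal J$. So the stated predictor maximizes $\langle\hat f,g\rangle$ over $\mathcal C_k$, and Theorem 3.3(b) applies with $\epsilon=0$.

The proof of that part uses maximal mixedness only in (7). Here $g=g_{\mathcal A}$ for all $G\in\mathcal C_k$, so (7) holds without it. ∎

## Appendices

These two remarks concern the comparison with [HS21a]. Neither is used in the proofs above.

### A. The Range of $\delta$

Theorem 3.3 holds for all $\delta\in(0,1)$, but the constant in (5) grows as $\delta_0\to1$. This cannot be avoided: there is no absolute constant $c>0$ for which error $2\mathsf{opt}_{\mathcal C}+2\epsilon+cR$ is achievable for all $\delta\in(0,1)$.

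Suppose there were. Take $N=2^d$, $n=1$ and $\mathcal A=\{0,3\}^d$. Let $\mathcal C$ consist of the diagonal operators with diagonal entries $\pm1$, so that $\epsilon=0$. For a function $u:\{0,1\}^d\to\{-1,1\}$, let a sample be $|x\rangle\langle x|$ with $x$ uniform and label $(1+u(x))/2$. Every nonconstant $u$ gives an instance with a maximally mixed $X$-system, $\mathsf{opt}_{\mathcal C}=0$, and

$$
L(G)=\frac12-\frac1{2N}\sum_xu(x)\langle x|G|x\rangle .
$$

Choose $\delta$ with $\ln(1/\delta)=(4cN)^{-2}$. The covering by singletons gives $cR\le1/4$. So, for every nonconstant $u$, the learner achieves $\sum_xu(x)\langle x|G|x\rangle\ge N/2$ with probability at least $1-\delta=\Theta(N^{-2})$.

Now draw $u$ uniformly at random. It is nonconstant with probability at least $1/2$. Given the training point, its label and the output $G$, the other $N-1$ values of $u$ are independent uniform signs. By Fact 2.1, the sum reaches $N/2$ with probability $e^{-\Omega(N)}$. This is a contradiction for large $d$.

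### B. Fixed Batches

The estimator of [HS21a] assigns a fixed number $n_j\ge1$ of samples to each $\mathcal B_j$ and averages the outcomes $(2y-1)\lambda_{\mathbf s}$ within each batch. Inequality (8) of that paper adds $m$ bounds, each valid with probability $1-\delta$. As written, this gives confidence only $1-m\delta$. For a partition, the proof of Lemma 3.2 supplies the stated confidence.

Let $V=\sum_j|\mathcal B_j|/n_j$ and $\Phi=\|\hat f-f_{\mathcal A}\|$. Then $\mathbb E\Phi^2\le V$. One outcome in batch $j$ changes $\Phi$ by at most $2\sqrt{|\mathcal B_j|}/n_j$, so $\sum_ic_i^2=4V$. By Fact 2.1, with probability at least $1-\delta$,

$$
\Phi^2\le V\Big(1+\sqrt{2\ln(1/\delta)}\Big)^2\le8V\ln\frac2\delta\le\sum_j\frac{8|\mathcal B_j|}{n_j}\ln\frac{2|\mathcal B_j|}{\delta}.
$$

This is the inequality claimed there. Section 4.1 uses nothing about the estimator except a bound on $\Phi$, so it applies to the fixed-batch algorithm as well.
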